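# Repairing and Clustering Almost-Metric Data with Limited Distance Information

Claude

*Autonomous unpublished manuscript*

## Abstract

Algorithms that cluster from few distance queries rely on the triangle inequality, but real distances often satisfy it only on most triples. We determine how much this weaker property gives. If a $\delta$ fraction of the triples are violated, then $\delta^{-1/2}$ *one versus all* queries suffice to build a true metric that is within a factor 2 of the data on all but an expected $2\sqrt\delta$ fraction of the pairs. This rate is optimal up to a constant, and the factor 2 is a sharp threshold. For every factor strictly between 1 and 2, the best rate is polynomially equivalent to that of a graph removal lemma, and so is not polynomial. For arbitrary data we give a linear time scheme that makes a constant number of queries and comes within $\epsilon$ of the best possible repair, at distortion $1+\gamma$. Finally, we show that accurate $k$-median clustering remains possible, at the price of an $O(k\sqrt\delta)$ fraction of the points.

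## 1 Introduction

The triangle inequality is what allows an algorithm to reason about distances that it has not seen. It underlies most methods that cluster a large dataset from a small part of its distance matrix. However, distances in applications often come from alignment scores or measurements, and need not form a metric.

Our motivating example is the work of Voevodski, Balcan, Röglin, Teng and Xia [23]. They cluster proteins using *one versus all* queries, each of which is a BLAST search returning the distances from one sequence to all the others. Their analysis assumes a metric, which BLAST does not provide. They support the assumption by drawing random triples and observing that the triangle inequality rarely fails. In this work we ask what such an observation proves. Is there a true metric behind the data? Can it be found with few queries? Do the clustering guarantees survive?

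Our first contribution is a sharp answer to the first question. Suppose that we want a metric that agrees with the data up to a factor $c$ on all but an $\epsilon$ fraction of the pairs. Let $D_c(\epsilon)$ be the rate of violated triples below which such a metric always exists, for any number of points and any range of distances.

| Distortion | Tolerable rate $D_c(\epsilon)$ |
|---|---|
| $c\ge2$ | $\Theta(\epsilon^2)$, achieved with $O(1/\epsilon)$ queries (Theorem 2) |
| $5/3\le c<2$ | polynomially equivalent to the triangle removal lemma (Theorem 3) |
| $1+\frac2{h+1}\le c<1+\frac2h$, $h\ge 2$ | polynomially equivalent to the removal lemma for cycles of length at most $h+1$ (Theorem 3) |

Thus $O(1/\epsilon^2)$ random triples are enough to validate the metric assumption up to a factor 2. For any smaller factor, no polynomial number of triples is enough.

Our second contribution makes no assumption about the data. For all fixed $\gamma,\epsilon>0$, a constant number of queries and linear time yield a metric that distorts an expected $\mathrm{OPT}+\epsilon$ fraction of the pairs, at most, by more than $1+\gamma$ (Theorem 7). Here OPT is the least fraction of entries that must be changed to obtain a metric. In both algorithms a query to the repaired metric costs one query to the data, so any metric algorithm can be run on top of them.

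We then return to clustering. We show that if the optimal centers lie in few violated triples, the accuracy guarantee of [23] holds without the triangle inequality, with an additional error of $O(k\sqrt\delta)$ (Theorem 10).

**Related Work:** Bao, Kannan and Waingarten [5] test whether a matrix is exactly a metric with $O(n^{2/3}/\epsilon^{4/3})$ pairwise queries, and use Ruzsa–Szemerédi graphs for a lower bound. Tan and Teske [22] show that $\Omega(\sqrt{n/\log n})$ queries are needed even for constant $\epsilon$. This implies $D_1(\epsilon)=0$ for small $\epsilon$, so some distortion is unavoidable. In the exact setting, an input that is $\epsilon$-far from a metric is only guaranteed to have $\Omega(\epsilon n^2)$ violated triples [5, 24]. At distortion 2 we obtain $\Omega(\epsilon^2n^3)$.

Changing the fewest entries to obtain a metric is known as sparse metric repair, or metric violation distance [10, 12]. Algorithms such as the $O(\log n)$-approximation of [7] read the whole matrix and lose a multiplicative factor. Our guarantee is of a different kind: it is additive, allows a small distortion, and uses a constant number of rows.

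Kleinberg, Slivkins and Wexler [16] use upper and lower bounds from random landmarks to estimate most distances of a true metric. We use the same two bounds to create a metric. For 0/1 data, repair from a few random rows is close to local correlation clustering [6]. Our threshold is analogous to the result of Gishboliner, Shapira and Wigderson [13] that graphs far from triangle-free contain polynomially many 5-cycles.

Theorem 7 is a counterpart, for real values of unbounded range, of additive approximation for edge deletion [2] and local repair of graphs [3]. It borrows the use of approximate homomorphisms (see [11]) and the hybrid argument of Goldreich, Goldwasser and Ron [15].

## 2 Preliminaries

Let $S$ be a set of $n$ points. A *distance function* is any symmetric $d:S\times S\to[0,\infty)$ with $d(x,x)=0$. It is a *metric* if it satisfies the triangle inequality; distinct points may be at distance zero. A one versus all query at $x$ returns $d(x,y)$ for all $y$. We count arithmetic operations and comparisons at unit cost.

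Pairs and triples are ordered and may repeat points. A triple is *violated* if one of its distances exceeds the sum of the other two. This never happens when a point is repeated. We write $\delta(d)$ for the fraction of violated triples. Infinite distances, as reported in [23], can be replaced by a sufficiently large number without changing which triples are violated.

**Definition 1.** *A metric $\rho$ $c$-preserves the pair $(x,y)$ if $\rho(x,y)\le d(x,y)\le c\,\rho(x,y)$. We denote by $\mathrm{err}_c(d,\rho)$ the fraction of pairs that are not $c$-preserved, and set*
$$\mathrm{OPT}_c(d)=\min_\rho \mathrm{err}_c(d,\rho),\qquad D_c(\epsilon)=\inf\{\delta(d):\mathrm{OPT}_c(d)>\epsilon\},$$
*where the infimum is over all distance functions on all finite sets.*

A symmetric set $G$ of pairs is $c$-preserved by some metric if and only if
$$d(x_0,x_\ell)\le c\sum_{i=1}^{\ell}d(x_{i-1},x_i)\tag{1}$$
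whenever $\ell\ge2$ and all the pairs in (1) belong to $G$. Necessity follows from the triangle inequality. For sufficiency, take the shortest path metric of $G$, truncated at the largest value of $d$.

For $u,v\in\mathbb R_{\ge0}^m$, which we think of as vectors of distances to $m$ landmarks, define
$$\Lambda(u,v)=\max_i|u_i-v_i|,\qquad U(u,v)=\min_i(u_i+v_i),\qquad r(u)=\min_i u_i.$$
Then $\Lambda$ is a metric, and all vectors satisfy
$$U(u,v')\le U(u,v)+\Lambda(v,v'),\qquad U(u,u)=2r(u).\tag{2}$$
When points have been assigned vectors, we write $\Lambda(x,y)$, $U(x,y)$ and $r(x)$ for the values on their vectors.

An *$\ell$-system* consists of a finite set $V$ and relations $E_0,\dots,E_\ell\subseteq V\times V$. A *cycle* is a tuple $(v_0,\dots,v_\ell)$ with $(v_0,v_\ell)\in E_0$ and $(v_{i-1},v_i)\in E_i$ for $1\le i\le\ell$. The *density* of the system is the number of cycles divided by $|V|^{\ell+1}$. The system is *$\epsilon$-far* if more than $\epsilon|V|^2$ deletions from the relations are needed to destroy all cycles.

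Let $R_h(\epsilon)$ be the infimum of the densities of $\epsilon$-far $\ell$-systems with $2\le\ell\le h$. So $R_2$ is the optimal bound in the tripartite triangle removal lemma. It is known that, for small $\epsilon$,
$$0<R_h(\epsilon)\le R_2(\epsilon)\le\epsilon^{\Omega(\log(1/\epsilon))}.\tag{3}$$
The first inequality is the removal lemma for arc-colored digraphs [18], applied to $\ell+1$ disjoint copies of $V$. The last is due to Ruzsa and Szemerédi [21].

## 3 Metric Repair With Limited Distance Information

### 3.1 Distortion 2

Our first procedure is described in Algorithm 1. It rests on the observation that any symmetric choice of values between $\max\{\Lambda,(\Lambda+U)/2\}$ and $\max\{\Lambda,U\}$ satisfies the triangle inequality. Each distance can therefore be moved into this interval independently of the others.

---
**Algorithm 1** Landmark-Repair$(S,d,m)$

1. Choose $l_1,\dots,l_m\in S$ independently and uniformly, and query each of them.
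2. Assign to each $x$ the vector $f_x=(d(x,l_1),\dots,d(x,l_m))$.
3. Set $\rho(x,x)=0$. When asked for a pair $x\ne y$, return
$$\rho(x,y)=\tfrac12\max\Big\{\Lambda(x,y),\ \tfrac{\Lambda(x,y)+U(x,y)}2,\ \min\{d(x,y),U(x,y)\}\Big\}.$$

---

The first two steps take $O(mn)$ time, and each value $\rho(x,y)$ is then computed from $d(x,y)$ in $O(m)$ time.

**Theorem 2.** *For every distance function $d$, Landmark-Repair always returns a metric, and*
$$\mathrm E[\mathrm{err}_2(d,\rho)]\le m\,\delta(d)+\frac1{m+1}.$$
*Consequently $\mathrm{OPT}_2(d)\le2\sqrt{\delta(d)}$. For all $c\ge2$ and $0<\epsilon<2/9$ we have $\epsilon^2/4\le D_c(\epsilon)\le18\epsilon^2$.*

*Proof.* Let $M=(\Lambda+U)/2$, and let $x,y,z$ be distinct. By (2), $U(x,z)$ is at most $U(x,y)+\Lambda(y,z)$ and at most $\Lambda(x,y)+U(y,z)$. Averaging gives $U(x,z)\le M(x,y)+M(y,z)$. Also $\Lambda(x,z)\le\Lambda(x,y)+\Lambda(y,z)$. Since $\max\{\Lambda,M\}\le2\rho\le\max\{\Lambda,U\}$ on distinct points, $\rho$ is a metric.

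Now choose $(x,y)$ uniformly. The probability that some triple $(x,y,l_i)$ is violated is at most $m\delta(d)$. The event $d(x,y)<r(x)$ says that $y$ is strictly the closest to $x$ among $m+1$ independent uniform points, so its probability is at most $1/(m+1)$.

Suppose that neither event occurs and $x\neq y$. On this pair $\Lambda\le d\le U$, and (2) gives $U\le2r(x)+\Lambda$. Hence $M\le\Lambda+r(x)\le2d$. It follows that $2\rho=\max\{M,d\}\in[d,2d]$, so the pair is 2-preserved. This proves the bound on the expected error. If $\delta(d)>0$, taking $m=\lfloor\delta(d)^{-1/2}\rfloor$ gives $\mathrm{OPT}_2(d)\le2\sqrt{\delta(d)}$, which is trivial when $\delta(d)=0$. Therefore $D_c(\epsilon)\ge\epsilon^2/4$.

For the other direction take $s$ groups, each made of three parts $A,B,C$ of size $t$. Within a group all distances are 0, except that points of $A$ are at distance 1 from points of $C$. Points of different groups are at distance 1. A triple is violated exactly when it meets all three parts of one group, so $\delta(d)=2/(9s^2)$.

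Each group contains $t^2$ such triangles with no pair in common, namely those with indices $(i,j,i+j\bmod t)$. Their sides are $0,0,1$, so by (1) no metric $c$-preserves all three sides. Thus $\mathrm{OPT}_c(d)\ge2/(9s)$. The largest $s$ with $2/(9s)>\epsilon$ is at least $1/(9\epsilon)$, and gives $\delta(d)\le18\epsilon^2$. □

### 3.2 Distortion Below 2

We next show that the problem changes character as soon as the distortion drops below 2.

**Theorem 3.** *Let $1<c<2$, and let $h\ge2$ be the largest integer with $c<1+2/h$. There is a constant $K=K(c)$ such that, for all sufficiently small $\epsilon$,*
$$R_h(\epsilon/K)/K\ \le\ D_c(\epsilon)\ \le\ R_h(K\epsilon)^{1/K}.$$
*In particular, $0<D_c(\epsilon)\le\epsilon^{\Omega_c(\log(1/\epsilon))}$.*

Condition (1) involves sequences of every length and distances of every magnitude, so a graph removal lemma does not apply to it directly. We will use landmarks to reduce it to finitely many forbidden patterns.

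We first introduce some notation, in a form that is also needed in Section 3.3. Fix $1\le b<c$ and write $c/b=1+\gamma$. Let $h$ be the largest integer smaller than $2/\gamma$, and fix a rational $\lambda>1$ with $\lambda^{2h}\le1+\gamma$. In Theorem 3 we have $b=1$.

An *edge* is a triple $(u,v,t)$, with $u,v\in\mathbb R^m_{\ge0}$, that satisfies
$$\max\{\Lambda(u,v),r(u),r(v)\}\le t\le b\,U(u,v).\tag{4}$$
A *path* is a sequence of edges $(u_{i-1},u_i,t_i)$ for $1\le i\le\ell$, and its length is $T=\sum_{i=1}^\ell t_i$. A *circuit* is a path with $\ell\ge2$ together with a closing edge $(u_0,u_\ell,t_0)$. It is *broken* if $t_0>cT$.

An edge is *critical* if $t<(4b/\gamma)\min\{r(u),r(v)\}$. The *color* of a critical edge is
$$\big(\lfloor\log_\lambda(t/r(u))\rfloor,\ \lfloor\log_\lambda(t/r(v))\rfloor\big).$$
Both ratios lie in $[1,4b/\gamma)$, so the colors come from a set whose size $q$ depends only on $b$ and $c$. The *pattern* of a circuit of critical edges is the list $(\chi_0,\dots,\chi_\ell)$ of their colors. A pattern is *forbidden* if some broken circuit has it.

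**Lemma 4.**

1. *Every path with $\ell$ edges satisfies $U(u_0,u_\ell)\le T+2\min_j r(u_j)\le(1+2/\ell)T$.*
2. *A broken circuit has $\ell\le h$, and all of its edges are critical.*
3. *Every circuit with a forbidden pattern satisfies $t_0>bT$.*

*Proof.* Let $r_*=r(u_j)$ be the minimum in part 1. Start from $U(u_j,u_j)=2r_*$, and move the two arguments along the path to $u_0$ and $u_\ell$. By (2) and (4), crossing edge $i$ adds at most $t_i$. Moreover $r_*\le\min_{i\ge1}t_i\le T/\ell$. This proves part 1.

In a broken circuit $cT<t_0\le b(T+2r_*)$, and so
$$\gamma T<2r_*\le2T/\ell.$$
Hence $T>0$ and $\ell<2/\gamma$. By part 1, every edge, including the closing edge, has $t_i\le2bT<(4b/\gamma)r_*$. This proves part 2.

For part 3, compare the given circuit with a broken circuit of the same pattern, whose lengths we mark with primes. All lengths are positive because the edges are critical. For $1\le i\le\ell$, edges $i-1$ and $i$ share the endpoint $u_{i-1}$. Their colors determine $t_{i-1}/r(u_{i-1})$ and $t_i/r(u_{i-1})$ up to a factor $\lambda$ each. Therefore $t_i/t_{i-1}\le\lambda^2t'_i/t'_{i-1}$, and multiplying gives $t_i/t_0\le\lambda^{2h}t'_i/t'_0$. Summing over $i$,
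$$T/t_0\le\lambda^{2h}T'/t'_0<(1+\gamma)/c=1/b.\qquad\square$$

By part 2, there are at most $\Pi=hq^{h+1}$ forbidden patterns. The next two lemmas give the two directions of the theorem.

**Lemma 5.** *Let $b=1$ and $1<c<2$. If $\delta(d)\le\epsilon^2/36$ and $\delta(d)<R_h(\epsilon/(4\Pi))/h$, then $\mathrm{OPT}_c(d)\le\epsilon$.*

*Proof.* We may assume that $\delta=\delta(d)>0$. Choose $m=\lfloor\delta^{-1/2}\rfloor$ landmarks as in Algorithm 1. Let $G$ be the set of pairs for which $(f_x,f_y,d(x,y))$ is an edge. As in the proof of Theorem 2, the expected fraction of pairs outside $G$ is at most $m\delta+2/(m+1)\le3\sqrt\delta\le\epsilon/2$. Fix landmarks that achieve this bound.

For each forbidden pattern $(\chi_0,\dots,\chi_\ell)$, consider the system on $S$ in which $E_i$ consists of the pairs of $G$ whose edge is critical with color $\chi_i$. By Lemma 4(3), each of its cycles satisfies $d(x_0,x_\ell)>\sum_i d(x_{i-1},x_i)$. One of the triples $(x_0,x_{i-1},x_i)$ with $2\le i\le\ell$ must then be violated.

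The density of the system is therefore at most $h\delta<R_h(\epsilon/(4\Pi))$, so its cycles can be destroyed by deleting at most $\epsilon n^2/(4\Pi)$ pairs. Delete these pairs and their reverses from $G$, for every forbidden pattern. This removes at most $\epsilon n^2/2$ pairs. By Lemma 4(2) no broken circuit remains, so the remaining pairs satisfy (1). □

**Lemma 6.** *Let $\ell\ge2$ and $c<1+2/\ell$. If there is an $\epsilon$-far $\ell$-system of density $\tau$, then there is a distance function with*
$$\mathrm{OPT}_c(d)>\frac{\epsilon}{(\ell+1)^3}\qquad\text{and}\qquad\delta(d)\le\eta:=\Big(\frac{2(\ell+1)\tau}{\epsilon}\Big)^{1/(\ell-1)}.$$

*Proof.* Let $N=|V|$, and let $S$ consist of $\ell+1$ copies of $V$, called layers $0,\dots,\ell$. Take $x$ in layer $i$ and $y$ in layer $j>i$. Let $p(x,y)$ be the fraction of the $N^{j-i-1}$ choices of intermediate points that join $x$ to $y$ through $E_{i+1},\dots,E_j$. Call $x$ and $y$ *close* if $p(x,y)\ge\eta^{j-i-1}$. Points in the same layer are not close. For distinct points in layers $i$ and $j$, set
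$$d(x,y)=\begin{cases}|i-j|&\text{if they are close,}\\|i-j|+2&\text{otherwise.}\end{cases}$$

Suppose that $d(x,z)>d(x,y)+d(y,z)$, where $x,y,z$ lie in layers $i,j,j'$ and $i\le j'$. The number $|i-j|+|j-j'|-|i-j'|$ is even and nonnegative. So it must be zero, $y$ must be close to both $x$ and $z$, and $x$ and $z$ cannot be close. In particular $i<j<j'$.

Fix $x$ and $z$ that are not close, and a layer $j$ between them. The average of $p(x,y)p(y,z)$ over $y$ in layer $j$ equals $p(x,z)<\eta^{j'-i-1}$. For every $y$ close to both points, this product is at least $\eta^{j'-i-2}$. Such $y$ make up less than an $\eta$ fraction of the layer, which proves $\delta(d)\le\eta$.

Take a maximal family of edge-disjoint cycles. Deleting their pairs destroys all cycles, so the family has more than $\epsilon N^2/(\ell+1)$ members. Since $\sum_{(x,y)\in E_0}p(x,y)=\tau N^2$, the number of close pairs in $E_0$ is at most
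$$\tau N^2/\eta^{\ell-1}=\epsilon N^2/(2(\ell+1)).$$
Hence more than $\epsilon N^2/(2(\ell+1))$ cycles of the family consist of $\ell$ pairs at distance 1 and a closing pair at distance $\ell+2>c\ell$. By (1), every metric fails on a pair of each such cycle, and on its reverse. Dividing by $n^2=(\ell+1)^2N^2$ completes the proof. □

*Proof of Theorem 3.* Let $K=\max\{4\Pi,(h+1)^3\}$. Lemma 5 gives $D_c(\epsilon)\ge\min\{\epsilon^2/36,\ R_h(\epsilon/K)/K\}$. By (3), the second term is the smaller one for small $\epsilon$.

Next let $R=R_h(K\epsilon)$, and apply Lemma 6 to a $K\epsilon$-far system with $2\le\ell\le h$ and density at most $2R$. We obtain $\mathrm{OPT}_c(d)>\epsilon$ and $\delta(d)^{\ell-1}\le4(h+1)R/(K\epsilon)$. By (3), the last quantity is at most $\sqrt R\le1$ for small $\epsilon$. Thus $\delta(d)\le R^{1/(2h)}\le R^{1/K}$. □

### 3.3 Arbitrary Distance Functions

We now drop the assumption that few triples are violated, and compete with the best repair of the given input.

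**Theorem 7.** *Fix rationals $1\le b<c$ and $0<\epsilon<1$. There is an algorithm that, given any distance function $d$, makes $O(1)$ one versus all queries, runs in $O(n)$ time, and stores $O(1)$ numbers per point. It can then compute any value $\rho(x,y)$ from $d(x,y)$ in $O(1)$ time. The function $\rho$ is always a metric, and*
$$\mathrm E[\mathrm{err}_c(d,\rho)]\le\mathrm{OPT}_b(d)+\epsilon.$$
*The constants depend only on $b,c,\epsilon$. If $c\ge2b$, the number of queries is polynomial in $1/\epsilon$.*

The case $b=1$ is the scheme described in the Introduction. The proof uses three standard tools.

* **Regularity** [1, 17]. Call $X\times Y$ *$\eta$-regular* for a relation $E$ if $\big||E\cap(X'\times Y')|-p|X'||Y'|\big|\le\eta|X||Y|$ for all $X'\subseteq X$ and $Y'\subseteq Y$, where $p$ is the density of $E$ in $X\times Y$. Given $q$ relations on $S$, there is a partition into at most $J(q,\eta)$ parts such that the products of parts that are irregular for some relation cover at most $\eta n^2$ pairs. Moreover, let $X_0,\dots,X_\ell$ be parts, not necessarily distinct. If each of the $\ell+1$ products along a cycle is $\eta$-regular for its relation, with density at least $\theta$, then at least a $\theta^{\ell+1}-(\ell+1)\eta$ fraction of $X_0\times\dots\times X_\ell$ are cycles.

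* **Linear arithmetic** [9]. A set is *semilinear* if it is a Boolean combination of linear inequalities with rational coefficients, and a function is semilinear if its graph is. These sets are effectively closed under quantification. From a semilinear family of nonempty sets, one can select a point of each by a semilinear function. A fixed semilinear function can be evaluated in constant time.

* **Uniform convergence** [8, 14]. Consider sets indexed by $g\in\mathbb R^p$, where the membership of each element is determined by the signs of $N$ affine functions of $g$. An independent sample of size $\mathrm{poly}(p,\log N,1/\epsilon)$ estimates the measures of all these sets with expected maximum error at most $\epsilon$.

We keep the notation of Section 3.2. Set $m=\lceil1/\epsilon\rceil$, $\theta=\epsilon/(2q)$, $\eta=\theta^{h+1}/(h+2)$ and $J=J(q,\eta)$.

A *label* is a pair $(u,\sigma)\in\mathbb R^m_{\ge0}\times[J]$. A *table* is a set $F$ of triples $(\sigma,\sigma',\chi)$, where $\chi$ is a color. We require it to be closed under reversal, which swaps $\sigma$ with $\sigma'$ and swaps the two entries of $\chi$. The table *accepts* $((u,\sigma),(v,\sigma'),t)$ if $(u,v,t)$ is an edge that either is not critical, or has a color $\chi$ with $(\sigma,\sigma',\chi)\in F$. Acceptance is a semilinear condition.

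A table is *safe* if there are no forbidden pattern $(\chi_0,\dots,\chi_\ell)$ and indices $\sigma_0,\dots,\sigma_\ell$ such that $F$ contains $(\sigma_0,\sigma_\ell,\chi_0)$ and every $(\sigma_{i-1},\sigma_i,\chi_i)$. By Lemma 4(2), a circuit of labels whose edges are accepted by a safe table is not broken. The safe tables can be listed in advance.

Given a labeling $w$ of $S$, we say that the pair $(x,y)$ is accepted if $(w(x),w(y),d(x,y))$ is. We write $\mathrm{val}(F,w)$ for the fraction of accepted pairs. The next lemma shows that a safe table turns every labeling into a metric, and the one after it shows that some labeling is nearly optimal.

**Lemma 8.** *For every safe table and every labeling, there is a metric $\rho$ that $c$-preserves all accepted pairs. The value $\rho(x,y)$ can be computed in constant time from the table, $w(x)$, $w(y)$ and $d(x,y)$.*

*Proof.* For $x\ne y$, consider paths of accepted edges from $w(x)$ to $w(y)$. We allow every such path with at least two edges, whether or not its labels and lengths occur in the data. We allow a path with one edge only if its length is $d(x,y)$. Let $P(x,y)$ be the infimum of the lengths of the allowed paths, or $\infty$ if there are none. Set $\rho(x,x)=0$, and on distinct points set
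$$W=\min\{U/(1+\gamma),\,P\},\qquad\rho=\max\{\Lambda,W\}.$$
By Lemma 4(1), paths with more than $h$ edges have length at least $U/(1+\gamma)$, so they do not affect $W$. Hence $\rho(x,y)$ is a semilinear function of $w(x)$, $w(y)$ and $d(x,y)$.

Let $x,y,z$ be distinct. Since $\Lambda$ is a metric, it suffices to show that $W(x,z)\le\rho(x,y)+\rho(y,z)$. If $W=P$ on both $(x,y)$ and $(y,z)$, this follows by concatenating paths. Otherwise we may assume by symmetry that $W(x,y)=U(x,y)/(1+\gamma)$. Then (2) gives
$$W(x,z)\le U(x,z)/(1+\gamma)\le W(x,y)+\Lambda(y,z)\le\rho(x,y)+\rho(y,z).$$

Finally, consider an accepted pair of distinct points. On it $\Lambda\le d$ and $P\le d$, so $\rho\le d$. By (4) we have $U/(1+\gamma)\ge d/c$. Every allowed path with at least two edges forms an accepted circuit with this pair, so $P\ge d/c$ by safety. Thus $\rho\ge d/c$. □

**Lemma 9.** *For every $d$ there are a safe table $F$ and a labeling $w$ with $\mathrm{val}(F,w)\ge1-\mathrm{OPT}_b(d)-3\epsilon$.*

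*Proof.* Let $\rho^*$ attain $\mathrm{OPT}_b(d)$. Choose $m$ random landmarks, and assign to each point the vector of its $\rho^*$-distances to them. Then $\Lambda\le\rho^*\le U$ on every pair. As in Theorem 2, some choice of landmarks gives $r(x),r(y)\le\rho^*(x,y)$ on all but a $2/(m+1)\le2\epsilon$ fraction of the pairs. Let $G$ be the set of pairs that have this property and are $b$-preserved by $\rho^*$. Every pair in $G$ satisfies (4) with $t=d(x,y)$.

Let $E_\chi$ be the set of pairs in $G$ whose edge is critical with color $\chi$. Take a regular partition $X_1,X_2,\dots$ for these $q$ relations, and complete the label of each point with the index of its part. Put $(\sigma,\sigma',\chi)$ in $F$ if $X_\sigma\times X_{\sigma'}$ is $\eta$-regular for $E_\chi$ with density at least $\theta$. This table is closed under reversal, and it rejects at most $(\eta+q\theta)n^2\le\epsilon n^2$ pairs of $G$.

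Suppose that $F$ is not safe. Since $\theta^{\ell+1}>(\ell+1)\eta$ for $\ell\le h$, some pairs of $G$ form a circuit with a forbidden pattern. By Lemma 4(3), they satisfy $d(x_0,x_\ell)>b\sum_i d(x_{i-1},x_i)$. This contradicts (1), because $\rho^*$ $b$-preserves $G$. □

It remains to find a good labeling without knowing $\rho^*$. This is done by Algorithm 2, in which $N_1$ and $N_2$ are sufficiently large constants.

A *guess* $g$ assigns a label to each position in the samples $Y_1,\dots,Y_s$. Together with a table $F$, it determines a labeling $w_{F,g}$: a point $x\in S_j$ receives a label that maximizes the number of accepted pairs between $x$ and $Y_j$, when $Y_j$ carries the guessed labels. The maximizers form a semilinear family. We select one by a fixed semilinear function of the guess on $Y_j$ and the distances from $x$ to $Y_j$.

---
**Algorithm 2** Landmark-Fitting$(S,d,b,c,\epsilon)$

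1. Split $S$ into $s=\lceil1/\epsilon\rceil$ blocks $S_1,\dots,S_s$ of nearly equal size.
2. Draw independent uniform samples $Y_1,\dots,Y_s$ of $N_1$ points each, and a sample $Q$ of $N_2$ pairs. Query all the sampled points.
3. Find a safe table $F$ and a guess $g$ for which $w_{F,g}$ has the most accepted pairs in $Q$.
4. Compute $w_{F,g}$ on $S$, and return the metric of Lemma 8.

---

Step 3 is a semilinear problem of constant size, and step 4 takes constant time per point.

*Proof of Theorem 7.* If $n<1/\epsilon$, we query every point and maximize val directly. So assume that $n\ge1/\epsilon$, which gives $\beta_j:=|S_j|/n\le2\epsilon$.

Let $F$ and $w^0$ be given by Lemma 9. For $j=1,\dots,s$, guess the labels $w^{j-1}$ on $Y_j$, and obtain $w^j$ from $w^{j-1}$ by relabeling $S_j$ according to this guess. Then $w^s=w_{F,g}$ for the resulting guess $g$, and $w^{j-1}$ is independent of $Y_j$.

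For $x\in S_j$ and a label $\omega$, let $a_x(\omega)$ be the fraction of $y\in S$ for which $(\omega,w^{j-1}(y),d(x,y))$ is accepted. By uniform convergence, $Y_j$ estimates all the values $a_x(\omega)$ with expected maximum error at most $\epsilon$. Since $w^j(x)$ maximizes the estimate, $\Delta_x=a_x(w^j(x))-a_x(w^{j-1}(x))$ has expectation at least $-2\epsilon$. Moreover,
$$\mathrm{val}(F,w^j)-\mathrm{val}(F,w^{j-1})\ge\frac2n\sum_{x\in S_j}\Delta_x-3\beta_j^2.$$
Indeed, the first term on the right accounts exactly for the pairs with one point in $S_j$. Pairs with both points in $S_j$ contribute at most $2\beta_j^2$ to that term, and at least $-\beta_j^2$ to the left side. Summing over $j$ gives
$$\mathrm E[\mathrm{val}(F,w^s)]\ge\mathrm{val}(F,w^0)-4\epsilon-6\epsilon.$$

Now fix $Y_1,\dots,Y_s$. There are constantly many tables. For each of them, whether a given pair is accepted under $w_{F,g}$ is determined by the signs of constantly many affine functions of $g$. So $Q$ estimates all the values $\mathrm{val}(F,w_{F,g})$ with expected maximum error at most $\epsilon$, and step 3 loses at most $2\epsilon$ more. By Lemmas 8 and 9, the expected error is at most $\mathrm{OPT}_b(d)+15\epsilon$. Rescaling $\epsilon$ gives the stated bound.

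Finally, suppose that $c\ge2b$. Then $h\le1$, and there are no broken circuits. We may take $J=1$ and the table that accepts every edge, for which Lemma 9 follows from the first paragraph of its proof. Condition (4) involves $O(m)$ inequalities, so $N_1$ is polynomial in $1/\epsilon$.

Given $v$ and $t$, the only lower bounds on the coordinate $u_i$ are $0$, $v_i-t$ and $t/b-v_i$. We can lower each coordinate of a maximizer to its largest lower bound over the accepted sample points without losing any of them. Hence some maximizer is among $(2N_1+1)^m$ candidates, each affine in the guess, and we select the first best nonnegative candidate. Acceptance of a pair is then determined by the signs of $(2N_1+1)^{O(m)}$ affine functions of $g\in\mathbb R^{smN_1}$. So $N_2$ is polynomial in $1/\epsilon$ as well. □

## 4 Clustering Without the Triangle Inequality

The $k$-median cost of centers $o_1,\dots,o_k\in S$ is $\Phi=\sum_x\min_i d(x,o_i)$. The cost of a $k$-clustering is obtained by serving each cluster from its best center. An instance has the *$(1+\alpha,\epsilon)$-property* [4] with respect to a target $C_1,\dots,C_k$ if every $k$-clustering within a factor $1+\alpha$ of the optimum misclassifies fewer than $\epsilon n$ points, under the best matching of clusters. We take $\epsilon n$ to be an integer.

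The cost depends on only $k$ rows of the matrix, which can be changed arbitrarily while changing $\delta(d)$ by at most $3k/n$. We therefore place the assumption on the centers. Let $\delta(o)$ be the fraction of pairs $(x,y)$ for which $(o,x,y)$ is violated. The average of $\delta(o)$ over $S$ is $\delta(d)$.

Algorithm 3 uses the result of Krishnaswamy, Li and Sandeep [19] on metric $k$-median with outliers. Given a set of allowed centers and a number $n_0$, their polynomial time algorithm opens at most $k$ centers and serves all but $n_0$ points, at a cost within a factor $7.5$ of the best such solution.

---
**Algorithm 3** Almost-Metric-Clustering$(S,d,k,\delta)$

1. Set $m=\lfloor\delta^{-1/2}\rfloor$ and $n_0=\min\{n,\lfloor8k\sqrt\delta\,n\rfloor\}$.
2. Choose $m$ landmarks and compute the vectors $f_x$ as in Algorithm 1.
3. Run the algorithm of [19] on $(S,\Lambda)$ with $n_0$ outliers, allowing only landmarks as centers.
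4. Assign every point to the returned center that is nearest under $d$.

---

The parameter $\delta\in(0,1]$ only needs to be an upper bound. For example, when $\delta=(\epsilon/k)^2$ is a valid bound, the algorithm makes at most $k/\epsilon$ queries.

**Theorem 10.** *Let $d$ be any distance function, and let $o_1,\dots,o_k$ be centers of cost $\Phi$ with $\sum_i\delta(o_i)\le k\delta$. With probability at least $2/3$, both of the following hold.*

1. *The returned centers serve all but $8k\sqrt\delta\,n$ points at cost at most $15\Phi$ under $d$.*
2. *If the $o_i$ are optimal, $\Phi>0$, the instance has the $(1+\alpha,\epsilon)$-property, and every target cluster has more than $(2\epsilon+64\epsilon/\alpha+16k\sqrt\delta)n$ points, then the output misclassifies fewer than $(\epsilon+8k\sqrt\delta)n$ points.*

*Proof.* Call $x$ *$i$-clean* if $(o_i,x,l)$ is not violated for any landmark $l$. In this case $\Lambda(x,o_i)\le d(x,o_i)$. Call $x$ *good* if, for every $i$, it is $i$-clean and some $i$-clean landmark $l$ has $d(l,o_i)\le d(x,o_i)$.

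Fix $i$ and choose $x$ uniformly. Among the $m+1$ independent points $x,l_1,\dots,l_m$, mark those that form no violated triple with $o_i$ and another of these points. Marked points are $i$-clean. The point $x$ is unmarked with probability at most $m\delta(o_i)$. By symmetry, it is marked and strictly closer to $o_i$ than all other marked points with probability at most $1/(m+1)$.

Summing over $i$, the expected fraction of points that are not good is at most $k(m\delta+1/(m+1))\le2k\sqrt\delta$. By Markov's inequality, with probability at least $3/4$ there are at most $n_0$ of them. Assume that this holds and that step 3 attains its guarantee; any failure probability in that step can be reduced below $1/12$ by repetition.

Let $l_i^*$ be the landmark nearest to $o_i$ under $\Lambda$. Every good $x$ satisfies
$$\Lambda(x,l_i^*)\le\Lambda(x,o_i)+\Lambda(o_i,l_i^*)\le2d(x,o_i).$$
So the problem in step 3 has a solution of cost at most $2\Phi$, and the returned solution costs at most $15\Phi$ under $\Lambda$. For every landmark $l$, the coordinate of $l$ shows that $d(x,l)\le\Lambda(x,l)$. This proves part 1.

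For part 2 we adapt arguments from [4, 23], using only triples that are known not to be violated. Number the centers according to the best matching between the optimal and target clusterings, and let $\Delta=\alpha\Phi/(\epsilon n)$. Call $x\in C_i$ *clear* if $d(x,o_j)\ge d(x,o_i)+\Delta$ for all $j\ne i$.

We claim that fewer than $\epsilon n$ points are not clear. The optimal clustering misplaces fewer than $\epsilon n$ points, and none of them is clear. If the claim fails, we can move further points to wrong centers, at a cost of less than $\Delta$ each, until exactly $\epsilon n$ are misplaced. The resulting cost is at most $(1+\alpha)\Phi$. No other matching has a smaller error, because target clusters have more than $2\epsilon n$ points. This contradicts the $(1+\alpha,\epsilon)$-property.

At most $4\epsilon n/\alpha$ points are at distance $\Delta/4$ or more from every $o_i$. By part 1, at most $n_0+60\epsilon n/\alpha$ points are that far from every returned center. By the size assumption, each $C_i$ therefore contains a good and clear point $x_i$ that is closer than $\Delta/4$ both to $o_i$ and to some returned center $a_i$. The triple $(o_i,x_i,a_i)$ is not violated, so $d(a_i,o_i)<\Delta/2$.

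Let $y\in C_i$ be good and clear, and let $j\ne i$. Neither $(o_i,y,a_i)$ nor $(o_j,y,a_j)$ is violated, so
$$d(y,a_i)<d(y,o_i)+\Delta/2\le d(y,o_j)-\Delta/2<d(y,a_j).$$
Taking $y=x_i$ shows that $a_1,\dots,a_k$ are distinct, so they are all of the returned centers. Hence every good and clear point is classified correctly. □

The number of points given up in part 1 is optimal up to a constant factor, unless NP has randomized polynomial time algorithms.

**Proposition 11.** *There is a constant $a>0$ such that the following is NP-hard. Given $d$, $k$ and $\delta$ with $\delta(x)\le\delta$ for all $x$, distinguish instances of $k$-median cost zero from those in which any $k$ centers leave at least $ak\sqrt\delta\,n$ points at positive distance.*

*Proof.* Petrank [20] shows that for some $a_0>0$ it is NP-hard to decide whether a family $\mathcal F$ of 3-element sets covering $3k'$ elements has $k'$ disjoint members, or at most $(1-a_0)k'$. If $k'$ members miss $j$ elements, then at least $k'-j$ of them are pairwise disjoint. So in the second case any $k'$ members miss at least $a_0k'$ elements.

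Create one point for each set, $t=|\mathcal F|$ copies of each element, and at least $t$ padding points. Use distance 0 between copies of the same element, between a set and the copies of its elements, and between padding points. All other distances are 1. Let $k=k'+1$.

A violated triple consists of a set and copies of two of its elements, or of a copy and two sets containing its element. So $\delta(x)\le\delta:=16t^2/n^2$ for every $x$, and padding can make $\delta$ polynomially small. In the first case the cost is zero. In the second case any $k$ centers leave at least $(a_0k'-3)t=\Omega(k\sqrt\delta\,n)$ points at distance 1. □

## 5 Conclusion and Open Questions

We determined what can be concluded when most triples satisfy the triangle inequality. Up to a factor 2 the data is close to a metric, with an optimal square root loss, and a few landmarks reveal that metric. Below a factor 2 the dependence is that of a graph removal lemma. We also showed that a nearly optimal repair of arbitrary data needs only a constant number of one versus all queries, and that accurate clustering does not require an exact metric.

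Our results are theoretical, and it would be useful to test Algorithms 1 and 3 on sequence data. For $c<2b$, the constants in Theorem 7 come from the regularity lemma and are far too large for practice. Theorem 3 does not rule out a polynomial number of one versus all queries in this range, and we leave that question open. It is also open whether the accuracy in Theorem 10 can be achieved with $O(k)$ queries independently of $\epsilon$, as in the metric case.

## References

[1] N. Alon and A. Shapira. Testing subgraphs in directed graphs. *J. Comput. Syst. Sci.*, 2004.

[2] N. Alon, A. Shapira, and B. Sudakov. Additive approximation for edge-deletion problems. *Annals of Mathematics*, 2009.

[3] T. Austin and T. Tao. Testability and repair of hereditary hypergraph properties. *Random Structures & Algorithms*, 2010.

[4] M.-F. Balcan, A. Blum, and A. Gupta. Clustering under approximation stability. *J. ACM*, 2013.

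[5] Y. Bao, S. Kannan, and E. Waingarten. Nearly tight bounds on testing of metric properties. arXiv:2411.08989.

[6] F. Bonchi, D. García-Soriano, and K. Kutzkov. Local correlation clustering. Preprint, 2013.

[7] V. Cohen-Addad, C. Fan, E. Lee, and A. de Mesmay. Fitting metrics and ultrametrics with minimum disagreements. *FOCS*, 2022.

[8] L. Devroye and G. Lugosi. *Combinatorial Methods in Density Estimation*. Springer, 2001.

[9] L. van den Dries. *Tame Topology and O-minimal Structures*. Cambridge University Press, 1998.

[10] C. Fan, B. Raichel, and G. Van Buskirk. Metric violation distance: hardness and approximation. *SODA*, 2018.

[11] J. Fox and Y. Zhao. Removal lemmas and approximate homomorphisms. *Combinatorics, Probability and Computing*, 2022.

[12] A. C. Gilbert and L. Jain. If it ain't broke, don't fix it: sparse metric repair. arXiv:1710.10655.

[13] L. Gishboliner, A. Shapira, and Y. Wigderson. An efficient asymmetric removal lemma and its limitations. arXiv:2301.07693.

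[14] P. Goldberg and M. Jerrum. Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning*, 1995.

[15] O. Goldreich, S. Goldwasser, and D. Ron. Property testing and its connection to learning and approximation. *J. ACM*, 1998.

[16] J. Kleinberg, A. Slivkins, and T. Wexler. Triangulation and embedding using small sets of beacons. *J. ACM*, 2009.

[17] J. Komlós and M. Simonovits. Szemerédi's regularity lemma and its applications in graph theory. In *Combinatorics, Paul Erdős is Eighty*, vol. 2, 1996.

[18] D. Král', O. Serra, and L. Vena. A combinatorial proof of the removal lemma for groups. *J. Combin. Theory Ser. A*, 2009.

[19] R. Krishnaswamy, S. Li, and S. Sandeep. Constant approximation for $k$-median and $k$-means with outliers via iterative rounding. *STOC*, 2018.

[20] E. Petrank. The hardness of approximation: gap location. *Computational Complexity*, 1994.

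[21] I. Z. Ruzsa and E. Szemerédi. Triple systems with no six points carrying three triangles. *Colloq. Math. Soc. János Bolyai* 18, 1978.

[22] Z. Tan and T. Teske. Metric testing: a characterization of one-sided testability. arXiv:2611.01346.

[23] K. Voevodski, M.-F. Balcan, H. Röglin, S.-H. Teng, and Y. Xia. Efficient clustering with limited distance information. *UAI*, 2010. arXiv:1408.2045.

[24] Metric repair and testing via metric nearness. arXiv:2612.20704.
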